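# HaRA: Harmonic Risk Augmentation and the Price of Reducing Safe RL to Reward Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk augmentation aims to turn a constrained MDP into an ordinary one without a model of its dynamics. ProSh does this optimally for one constraint in deterministic environments, given an accurate cost critic. We study what any method of this kind can achieve in stochastic environments with $m$ constraints. We introduce Harmonic Risk Augmentation (HaRA), which uses neither a model nor a critic. Every $\delta$-optimal policy of the augmented MDP is $\varepsilon$-safe and $\varepsilon$-optimal in the original one. Here $1/\delta$ is polynomial in $1/\varepsilon$ for fixed $m$, and polynomial in $m$ for fixed $\varepsilon$. Our main result is a tight trade-off for methods that call a $\delta$-accurate RL solver on adaptively chosen single-episode augmentations. For $m\ge\varepsilon^{-3}$ and $\delta\le m^{-4}$, the optimal number of calls is
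$$\Theta\left(\left\lceil \frac{\log m}{\varepsilon\log(1/\delta)}\right\rceil\right).$$
The lower bound covers shields, state augmentation and Lagrangian methods, even with exact backup critics. In particular, one call requires $\delta=m^{-\Theta(1/\varepsilon)}$.

## 1 Introduction

Most Reinforcement Learning (RL) algorithms maximize a single expected return. Safe RL also asks that some expected costs stay below given thresholds, which leads to Constrained Markov Decision Processes (CMDPs) [1]. A common way to bridge the two is to wrap the environment. One adds variables to its states and actions, possibly changes its reward, and hands the result to a standard algorithm.

ProSh [2] is a recent wrapper of this kind. Its agent attaches a risk to every action, and a shield checks these declarations against a learned cost critic. The wrapper needs no model, but its optimality is proved only for deterministic environments, and the stochastic case is left open. Behind that case lies a broader question. Can a wrapper that does not know the dynamics make a reward maximizer solve every CMDP? If so, how accurate must the maximizer be, and how often must it be called?

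We answer with HaRA, which keeps the idea of declared risks and enforces the declarations through payments. Our contributions are the following.

1. We give one explicit augmentation that works in every stochastic CMDP, with any number of constraints and a separate discount factor for each (Theorem 1).
2. We show that accuracy can be traded for solver calls. At inverse-polynomial accuracy, $O(1/\varepsilon)$ calls suffice (Theorem 2).
3. We prove a lower bound for all methods that call a solver on single-episode augmentations (Theorem 3).
4. We show that the two bounds agree up to constant factors when there are many constraints (Theorem 4).

All guarantees are independent of the numbers of states and actions. They concern solver accuracy and calls, and we make no claim about running time. Proofs are in the appendix.

**Related Work.** We discuss the lines of work closest to our question and to our techniques.

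**Shielding** restricts the agent's choices [3]. Probabilistic shields for known dynamics are studied in [4, 5]. Robust shielding [6] handles unknown stochastic dynamics by learning a model first. ProSh needs only a critic. Section 2.2 shows why that is not enough for optimality under stochastic transitions.

**State augmentation** tracks a remaining budget [7, 8] or Lagrange multipliers [9]. Sauté RL [7] enforces almost-sure constraints, and [10] treats long-run average constraints. Objectives on expectations can also be approximated by averaging over many episodes [11]. We consider constraints in expectation and wrappers that see one episode.

**Lagrangian reductions** solve a sequence of unconstrained problems [12, 13, 14]. With multiplicative weights, the number of calls scales as $\log m/\varepsilon^2$. For large $m$ this is optimal among methods that mix the answers to linear queries [15]. Theorem 2 improves on that count by using richer queries.

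**The reward hypothesis** fails for CMDP preferences, which violate the independence axiom [16]. Our positive result is consistent with this. It enlarges the action space and reproduces near-optimal behaviour, without representing the whole preference order.

**Scoring rules and calibration** supply two of our tools. Paying by the tangent plane of a convex function is classical [17], and correcting the payment by inverse probabilities appears in [18]. Fishelson and Mohri [19] use harmonic weights and $\ell_p$ bounds on the Hilbert transform for online calibration, and [20] gives sharp multiscale lower bounds for that problem. We use the same analytic inequality and obtain an exponent of the same form. Our problem is different, with a fixed environment and a payoff-maximizing agent, and we do not use their theorems.

## 2 Background

### 2.1 Key Concepts

**CMDPs.** A CMDP $\mathcal M$ consists of a transition kernel $P$ and a *signature*. The signature lists the states, the actions, the initial state $s_0$, the reward $r$, the costs $c_1,\dots,c_m$, the discount factors $\gamma_0,\dots,\gamma_m\in(0,1]$ and the thresholds $d\in[0,1]^m$. All maps are assumed measurable.

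**Outcomes.** Along a path $\zeta$, let
$$\mathcal R(\zeta)=\sum_t\gamma_0^t\,r(s_t,a_t),\qquad \mathcal C_j(\zeta)=\sum_t\gamma_j^t\,c_j(s_t,a_t).$$
We normalize these totals to lie in $[0,1]$. The *outcome* of $\zeta$ is
$$Z(\zeta)=\bigl(1-\mathcal R(\zeta),\mathcal C_1(\zeta),\dots,\mathcal C_m(\zeta)\bigr)\in X:=[0,1]^{m+1}.$$
Its coordinates are indexed by $0,\dots,m$, and smaller is better in each.

**Policies** may use memory and private randomness. The set $K\subseteq X$ of their mean outcomes is therefore convex.

### 2.2 Reinforcement Learning Problems

We assume that $K$ contains a *feasible* point, that is, a point $x$ with $x_j\le d_j$ for all $j\ge1$.

**Definition 1 (Error).** Let $x_0^*$ be the infimum of $x_0$ over feasible $x\in K$. For $x\in X$, put
$$\operatorname{err}(x)=\max\{0,\;x_0-x_0^*,\;x_1-d_1,\dots,x_m-d_m\}.$$
The error of a policy is the error of its mean outcome.

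Thus error at most $\varepsilon$ means both $\varepsilon$-safe and $\varepsilon$-optimal. The function $\operatorname{err}$ is convex, at most $1$, and $1$-Lipschitz for $\|\cdot\|_\infty$.

**Definition 2 (Augmentation).** An *augmentation* $W$ stands between the agent and the CMDP for one episode. It has a memory, which the agent can see. At each step:

- the agent submits an augmented action;
- $W$ either stays idle, or executes an action of $\mathcal M$ and observes the next state;
- $W$ updates its memory and pays the agent.

These rules may be randomized and may depend on the signature, but not on $P$. On every run, $W$ is never idle forever, and its payments sum to a number in $[0,1]$.

The result is an unconstrained MDP $W[\mathcal M]$, with discounting absorbed into the payments. For a policy $\bar\pi$ of $W[\mathcal M]$, let $\operatorname{Reg}(\bar\pi)$ be the optimal value minus the value of $\bar\pi$. We call $\bar\pi$ *$\delta$-optimal* if $\operatorname{Reg}(\bar\pi)\le\delta$. As in [2], simulating $W$ internally projects $\bar\pi$ to a policy $T(\bar\pi)$ of $\mathcal M$.

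After rescaling rewards, this definition covers Sauté RL, ProSh with a given critic, and every Lagrangian reward.

**Definition 3 (Reduction).** Let $q\ge1$. A *$(q,\delta)$-reduction for $(m,\varepsilon)$* is a randomized procedure that receives a signature with $m$ constraints. It may interleave two operations.

- At most $q$ times, it chooses an augmentation $W$, and a solver returns a $\delta$-optimal policy of $W[\mathcal M]$.
- It runs policies of its choice in $\mathcal M$ and observes their paths. The number of these *rollouts* is bounded by an arbitrary function of $m,\varepsilon,q,\delta$.

For every $\mathcal M$ and every such solver, it must output a policy of error at most $\varepsilon$ with probability at least $3/4$.

**Why restriction is not enough: a motivating example.** In the CMDP $\mathcal M_p$, the initial state leads to $s_1$ with probability $p$ and to a sink otherwise. At $s_1$, a risky action yields reward $1$ and cost $1$, and a safe action yields nothing. There is no discounting, and the threshold is $d\in(0,1)$. The exact backup critic, which gives the least achievable cost after each action, does not depend on $p$.

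Suppose that every policy of $W[\mathcal M_1]$ is safe. Then every policy takes the risky action with probability at most $d$ once in $s_1$. This conditional probability does not depend on $p$. So every policy of $W[\mathcal M_d]$ earns at most $d^2$, whereas the constrained optimum is $d$.

An augmentation that preserves optimality must therefore leave some unsafe policies available. Its task is to make them unprofitable.

## 3 HaRA: Theoretical Foundations

In HaRA, the agent declares the mean outcomes of a list of policies and is then asked to run one of them. The payment is designed to have two properties.

- **Truthfulness.** A near-optimal agent declares approximately what it will achieve.
- **Completeness.** The list of a near-optimal agent contains a good mixture.

### 3.1 Declaration-Augmented CMDPs

A *table* is an element $y=(y_1,\dots,y_L)$ of $X^L$. A *potential of slope $G\ge1$* is a maximum of finitely many affine functions on $X^L$, in each of which the coefficient vector of every row has $\ell_1$ norm at most $G$.

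**Definition 4 (Declaration augmentation).** Fix a potential $\Phi$ of slope $G$ and numbers $0\le\rho\le\frac1{2(m+1)}$ and $0<\alpha\le1$. For every table $y$, fix a distribution $p(y)$ on rows with all entries at least $\alpha/L$. Let $\Psi=\Phi+\rho\|\cdot\|_2^2$. Let $g(y)$ be $2\rho y$ plus the gradient of the first affine piece of $\Phi$ that is maximal at $y$. An episode runs as follows.

1. The agent declares a table $y$.
2. A row $i\sim p(y)$ is drawn and shown to the agent.
3. The agent controls $\mathcal M$ freely, producing a path $\zeta$, and is paid
$$\Psi(y)+\frac{\langle g_i(y),\,Z(\zeta)-y_i\rangle}{p_i(y)}.\tag{1}$$

Every row of $g(y)$ has $\ell_1$ norm at most $2G$. Hence (1) lies in a fixed interval of length $B=6LG/\alpha$, which we rescale to $[0,1]$. The payment is affine in $Z$, so it can be paid step by step.

**Lemma 1 (Truthfulness).** *Let $\bar\pi$ be any policy and $y$ its random declaration. Let $z(y)\in K^L$ be the table whose row $i$ is the mean outcome of $\bar\pi$ given $y$ and $i$. Then*
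$$\mathbb E\Bigl[\sup_{K^L}\Psi-\Psi(z(y))+\rho\|z(y)-y\|_2^2\Bigr]\le B\operatorname{Reg}(\bar\pi).$$

The agent can thus be made to maximize any convex potential. The difficulty is that a penalty for violating a constraint in expectation is *concave* in the mean outcome.

### 3.2 Selectors, Safety and Optimality

Fix $\eta\in(0,1]$ such that $1/\eta$ is an integer.

**Definition 5 (Selector).** A potential $\Phi$ is an *$\eta$-selector* if the following holds in every CMDP with thresholds $d$. Whenever $z\in K^L$ satisfies $\Phi(z)\ge\sup_{K^L}\Phi-\eta$, some convex combination of the rows of $z$ has error at most $3\eta$.

One selector asks for a best response to every point of a grid of multipliers. Its size is exponential in $m$. To avoid this, we pay the agent for showing progress along its list.

**Definition 6 (Harmonic potential).** Let $h_n=\sum_{l=1}^n1/l$. For a *level* $v\in\{0,\eta,2\eta,\dots,1\}$, let $\tau_v=(v,d_1,\dots,d_m)$. For a list $z=(z_1,\dots,z_n)$ in $X$, define
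$$F_v(z)=\sum_{t=1}^n\;\max_{0\le j\le m}\;\sum_{i\ne t}\frac{(z_i-\tau_v)_j}{t-i}\;-\;\eta\sum_{l=1}^{n-1}h_l .$$
The *harmonic mixture* of the list is
$$\bar z=\frac1{h_n}\sum_{i=1}^n\frac{z_i}{n+1-i}.$$

Intuitively, position $t$ selects a coordinate on which earlier rows look bad and later rows look good. Set
$$\kappa=4\log_2(2m+2),\qquad \bar n=\lceil e^{1+\kappa/\eta}\rceil .$$

**Lemma 2 (Harmonic potential).** *Let $z$ be a list of length $n\ge1$.*

*(a) On lists of length $n$, $F_v$ is a potential of slope $2h_n$. It is zero when $n=1$.*

*(b) We have $F_v(z)\le\kappa n$. If $n=\bar n$, then $F_v(z)<0$.*

*(c) If $x\in X$ satisfies $x\le\tau_v$ coordinatewise, then appending $x$ gives*
$$F_v(z,x)\ge F_v(z)+h_n\Bigl(\max_j(\bar z-\tau_v)_j-\eta\Bigr).$$

By (c), extending the list is profitable as long as its harmonic mixture misses an achievable target. By (b), this must stop before length $\bar n$.

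**Lemma 3 (Completeness).** *There is an $\eta$-selector with $L\le(3/\eta)^m$ and $G=1$. There is also one with $L=(1+1/\eta)\bar n$ and $G=2h_{\bar n}$.*

HaRA is the declaration augmentation built from the better of these selectors. With probability $1-\eta$, it draws the row from the mixture that is best according to the declarations. Otherwise it draws the row uniformly.

**Theorem 1 (Safety and optimality in stochastic CMDPs).** *There is an absolute constant $C$ with the following property. For every signature with $m\ge1$ constraints and every $\varepsilon\in(0,1]$, there are an augmentation and a number*
$$\delta\ge\max\Bigl\{(\varepsilon/C)^{2m+5},\;(2m)^{-C/\varepsilon}\Bigr\}$$
*such that, for every transition kernel admitting a feasible policy and every $\bar\pi$,*
$$\operatorname{err}(T(\bar\pi))\le\frac\varepsilon2\Bigl(1+\frac{\operatorname{Reg}(\bar\pi)}{\delta}\Bigr).$$

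In the one-constraint setting of ProSh, this gives $\delta=\Omega(\varepsilon^7)$, with stochastic transitions and no critic. Because the inequality holds for all policies, it also applies during training.

**Corollary 1 (Training).** *Run any learner in this augmented MDP, and let $\mathrm{Regret}$ be the sum of the regrets of its policies. At most $\mathrm{Regret}/\delta$ episodes use a policy of error above $\varepsilon$.*

*Suppose also that some policy satisfies every constraint with slack $\sigma\ge\varepsilon$, and build the augmentation with thresholds $d_j-\varepsilon$. Then all but $\mathrm{Regret}/\delta$ episodes use a policy that satisfies the original constraints exactly and is $(\varepsilon+\varepsilon/\sigma)$-optimal.*

## 4 Safe RL through Repeated Augmentation

### 4.1 Learning Algorithm

A less accurate solver can build the lists in stages. Each call extends the current lists, with a slightly higher charge per row. The higher charge limits the length of any profitable extension. This shrinks the range of the payment, so the same relative accuracy gives a finer result.

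For $0\le k\le q$, and with $|z|$ the length of $z$, put
$$F_v^k(z)=F_v(z)-\frac{k\eta}{q}|z|,\qquad \lambda=\Bigl(\frac{\kappa\bar n}{\eta}\Bigr)^{1/q},\qquad \Gamma_k=\kappa\bar n\,\lambda^{-k}.$$
Note that $\Gamma_q=\eta$. Let $G=2h_{\bar n}$ and $\beta=\eta/(4\bar nG)$. Below, "estimate" means estimate by rollouts to within $\beta$ in $\|\cdot\|_\infty$.

**Algorithm 1: HaRA with $q$ calls**

1. Estimate the mean outcome of an arbitrary policy. For each level $v$, let $\ell_v$ be the list consisting of this estimate.
2. For $k=1,\dots,q$:
   - Give each level a table $z^v$ of $L_k=\lceil q\Gamma_{k-1}/\eta\rceil$ rows, and set
   $$\Phi_v(z^v)=\max_{0\le a\le\min(L_k,\;\bar n-|\ell_v|)}F_v^k(\ell_v,z^v_1,\dots,z^v_a).$$
   - Call the solver on the declaration augmentation of $\sum_v\Phi_v$, with $\rho=0$ and uniform $p$.
   - Sample a declaration from the returned policy. Estimate the mean outcome of the policy attached to each row, obtaining tables $\hat z^v$.
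   - Append to $\ell_v$ a prefix of $\hat z^v$ that attains $\Phi_v(\hat z^v)$.
3. Among mixtures of listed policies with estimated costs at most $d_j+3\eta$, return one with the largest estimated reward.

**Theorem 2 (Trading accuracy for calls).** *There is an absolute constant $C$ such that, for $\varepsilon\in(0,1]$, Algorithm 1 with $\eta=1/\lceil5/\varepsilon\rceil$ is a $(q,\delta)$-reduction for $(m,\varepsilon)$ whenever*
$$\delta\le\frac{\varepsilon^3}{Cq^2\log(2m)}\,(2m)^{-C/(q\varepsilon)}.$$

### 4.2 Optimality of the Trade-off

**Theorem 3 (Lower bound).** *Let $D\ge1$ and $b\ge2$ be integers with $8D\varepsilon\le1$ and $2D^2(b-1)\le m$. Let $0<\delta\le1$. Every $(q,\delta)$-reduction for $(m,\varepsilon)$ satisfies*
$$q\,\bigl\lceil\log_b(8q/\delta)\bigr\rceil>D.$$
*This holds on finite CMDPs with two decision steps. It holds even if the reduction is given the exact backup critics, the optimal value and a policy of zero cost.*

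The proof builds a martingale of environments in which the solution changes $b^D$ times. The optimal value of an augmentation is bounded and convex along this martingale, so on most stretches it barely increases. The solver can then answer with a policy computed for an earlier environment, and each call reveals only a few more digits of the current time.

Combining the two bounds gives our main result.

**Theorem 4 (The price of reducing safe RL to RL).** *There is $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $m\ge\varepsilon^{-3}$ and $0<\delta\le m^{-4}$. The least $q$ for which a $(q,\delta)$-reduction for $(m,\varepsilon)$ exists is*
$$\Theta\left(\left\lceil\frac{\log m}{\varepsilon\log(1/\delta)}\right\rceil\right).$$
*For these $m$ and $\varepsilon$, one call is possible exactly up to a threshold $\delta=m^{-\Theta(1/\varepsilon)}$. HaRA attains this order without rollouts.*

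In particular, no augmentation works with $1/\delta$ polynomial in both $m$ and $1/\varepsilon$.

**Remark (On the single-episode assumption).** Theorem 3 allows many rollouts outside the solver, but the solver's objective must concern one episode. This restriction is essential. Suppose the agent could commit to an entire policy, with mean outcome $z$, and declare a feasible $y\in X$. Two independent runs would then allow the payment
$$-y_0-2\varepsilon^{-2}\langle Z-y,Z'-y\rangle.$$
Its mean is $-y_0-2\varepsilon^{-2}\|z-y\|_2^2$ and its range is $O(m/\varepsilon^2)$. An accuracy of order $\varepsilon^3/m$ would therefore give error $2\varepsilon$. So a second run of a committed policy is worth an exponential factor in accuracy.

## 5 Conclusion

We showed that model-free augmentation can encode expected-cost constraints in arbitrary stochastic environments. For many constraints, we determined the optimal trade-off between solver accuracy and solver calls. Safety here follows from near-optimality in the augmented MDP. By the example of Section 2.2, it cannot hold for every policy without a loss of optimality.

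Two questions remain open. First, our bounds do not match when $m$ is much smaller than $\varepsilon^{-2}$. For one call they place $\log(1/\delta)$ between $\Omega(\sqrt m)$ and $O(\min\{m\log(1/\varepsilon),\log(2m)/\varepsilon\})$, and we do not claim that the exponent $7$ is optimal for $m=1$. Second, the tables are large, and we have run no experiments. A compact version is needed before the method can be practical.

## A Theoretical Analysis

### A.1 Proof of Lemma 1

We work with payments before rescaling. Given $y$, write $z=z(y)$. The probabilities $p_i(y)$ cancel in (1), so the expected payment is
$$\Psi(y)+\langle g(y),z-y\rangle\le\Psi(z)-\rho\|z-y\|_2^2.$$
The inequality follows from the convexity of $\Phi$ and the exact expansion of the quadratic term.

Conversely, take any $z\in K^L$. The agent can declare $z$ and, when row $i$ is drawn, follow a policy with mean outcome $z_i$. This earns $\Psi(z)$. So the optimal value is $\sup_{K^L}\Psi$. Taking expectations over $y$ and rescaling by $B$ proves the lemma. ∎

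### A.2 Proof of Lemma 2

**(a)** Choosing one coordinate $j$ for each $t$ gives an affine function, and $F_v$ is the maximum of these. In each of them, the coefficient of row $i$ has $\ell_1$ norm at most $\sum_{t\ne i}1/|t-i|\le2h_n$. For $n=1$, the inner sum and the penalty are empty.

**(b)** We use the following sharp form of M. Riesz's inequality [21]. For $p\ge2$, the operator
$$(Hf)_t=\sum_{i\ne t}\frac{f_i}{t-i}$$
has norm $\pi\cot(\pi/(2p))$ on $\ell_p(\mathbb Z)$. This is at most $2p$.

Let $f^j_i=(z_i-\tau_v)_j\in[-1,1]$ for $1\le i\le n$, and let $f_i^j=0$ otherwise. Take $p=\log_2(2m+2)\ge2$, so that $(m+1)^{1/p}\le2$. Hölder's inequality gives
$$\sum_{t=1}^n\max_j(Hf^j)_t\le n^{1-1/p}\Bigl(\sum_j\|Hf^j\|_p^p\Bigr)^{1/p}\le2p\,(m+1)^{1/p}\,n\le\kappa n.$$
Since $\sum_{l<n}h_l=n(h_n-1)$, we obtain
$$F_v(z)\le n\bigl(\kappa-\eta(h_n-1)\bigr).$$
Both claims follow, because $h_n\ge1$ and $h_{\bar n}>\ln\bar n\ge1+\kappa/\eta$.

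**(c)** For $t\le n$, appending $x$ adds $(x-\tau_v)_j/(t-n-1)\ge0$ to each inner sum. So none of the first $n$ terms decreases. The new term $t=n+1$ equals $h_n\max_j(\bar z-\tau_v)_j$, and the penalty grows by $\eta h_n$. ∎

### A.3 Proof of Lemma 3

Let $z$ be within $\eta$ of maximizing $\Phi$ over $K^L$. It suffices to find, for each feasible $x\in K$, a convex combination of the rows that is at most $(x_0,d)+3\eta$ coordinatewise. We can then let $x_0\to x_0^*$, because the convex hull of the rows is compact.

Both potentials below are sums over disjoint groups of rows. Hence each summand is also within $\eta$ of its own supremum.

**The grid selector.** Let $\Theta$ be a maximal subset of the probability simplex in $\mathbb R^{m+1}$ with pairwise $\ell_1$ distances above $2\eta$. Comparing volumes in the $m$-dimensional affine hull gives $|\Theta|\le((2+\eta)/\eta)^m\le(3/\eta)^m$. Index the rows by $\Theta$ and set
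$$\Phi(z)=-\sum_{\theta\in\Theta}\langle\theta,z_\theta\rangle.$$
Then $\langle\theta,z_\theta-x\rangle\le\eta$ for every $\theta\in\Theta$.

Any $\theta'$ in the simplex is within $2\eta$ of some $\theta\in\Theta$, and so $\langle\theta',z_\theta-x\rangle\le3\eta$. By the minimax theorem, some convex combination of the rows is at most $x+3\eta$ coordinatewise.

**The harmonic selector.** Give each level $v$ its own $\bar n$ rows $z^v$, and set
$$\Phi(z)=\sum_v\max_{1\le n\le\bar n}F_v(z^v_1,\dots,z^v_n).$$
Its slope is $2h_{\bar n}$ by Lemma 2(a).

Choose $v$ with $x_0\le v\le x_0+\eta$, and let $n$ attain the maximum for that level. The maximum is nonnegative by (a), so $n<\bar n$ by (b). Replacing row $n+1$ by $x$ raises this summand by at most $\eta$. By (c), the harmonic mixture $\bar z$ of the first $n$ rows therefore satisfies
$$h_n\Bigl(\max_j(\bar z-\tau_v)_j-\eta\Bigr)\le\eta.$$
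Hence $\bar z\le\tau_v+2\eta\le(x_0,d)+3\eta$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

**The augmentation.** Let $\eta=1/\lceil12/\varepsilon\rceil$, and let $\Phi$ be an $\eta$-selector with $L$ rows and slope $G$. Put $\rho=\eta/(2L(m+1))$, so that $0\le\Psi-\Phi\le\eta/2$.

For a table $y$, let $w(y)$ be a distribution on rows that minimizes $\sum_iw_i(y_i)_0$ subject to
$$\sum_iw_i(y_i)_j\le d_j+4\eta\qquad(1\le j\le m).$$
If no distribution satisfies these constraints, let $w(y)$ be uniform. Use Definition 4 with $\alpha=\eta$ and $p_i(y)=(1-\eta)w_i(y)+\eta/L$.

**Good declarations.** Call $y$ *good* if the nonnegative quantity inside the expectation in Lemma 1 is at most $\rho\eta^2$. For a good $y$, the table $z=z(y)$ satisfies $\|z-y\|_\infty\le\eta$ and
$$\Phi(z)\ge\Psi(z)-\eta/2\ge\sup_{K^L}\Phi-\eta.$$
So some convex combination of the rows of $z$ has error at most $3\eta$. The same combination of the rows of $y$ has error at most $4\eta$. By the choice of $w(y)$, so does $\sum_iw_i(y)y_i$.

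Passing back to $z$ costs at most $\eta$, and passing from $w$ to $p$ costs at most another $\eta$. Thus
$$\operatorname{err}\Bigl(\sum_ip_i(y)z_i(y)\Bigr)\le6\eta.$$

**Averaging.** The mean outcome of $T(\bar\pi)$ is $\mathbb E\sum_ip_i(y)z_i(y)$. By Lemma 1 and Markov's inequality, $y$ fails to be good with probability at most $B\operatorname{Reg}(\bar\pi)/(\rho\eta^2)$. Since $\operatorname{err}$ is convex and at most $1$,
$$\operatorname{err}(T(\bar\pi))\le6\eta+\frac{12G(m+1)L^2}{\eta^4}\operatorname{Reg}(\bar\pi)=6\eta\Bigl(1+\frac{\operatorname{Reg}(\bar\pi)}\delta\Bigr),$$
where
$$\delta=\frac{\eta^5}{2G(m+1)L^2}.$$
We have $\varepsilon/13\le\eta\le\varepsilon/12$. The grid selector gives $\delta\ge(\varepsilon/C)^{2m+5}$. The harmonic selector gives $\delta\ge(2m)^{-C/\varepsilon}$, since $\log\bar n=O(\log(2m)/\varepsilon)$. ∎

**The corollary.** A policy of error above $\varepsilon$ has regret above $\delta$, which gives the first claim.

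For the second, mix any feasible policy with the strictly feasible one, giving the latter weight $\varepsilon/\sigma$. The mixture meets the thresholds $d_j-\varepsilon$ and loses at most $\varepsilon/\sigma$ in reward. Now apply the first claim to the tightened CMDP. ∎

### A.5 Proof of Theorem 2

The number of estimates depends only on $m,\varepsilon,q$. By Hoeffding's inequality, a number of rollouts depending only on these parameters makes all estimates $\beta$-accurate with probability at least $7/8$.

**Every call succeeds.** At call $k$, the potential has slope $G$, and its number of rows is
$$L=(1+1/\eta)L_k\le4q\Gamma_{k-1}/\eta^2.$$
Let $z=(z^v)_v$ be the table of true mean outcomes attached to the sampled declaration. By Lemma 1 with $\alpha=1$, its expected shortfall from $\sup_{K^L}\sum_v\Phi_v$ is at most $6LG\delta$.

By Markov's inequality, the shortfall exceeds $\Gamma_k/2$ with probability at most $48qG\lambda\delta/\eta^2$. This is at most $1/(8q)$ when
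$$\delta\le\frac{\eta^2}{384\,q^2G\lambda}.$$
The hypothesis implies this, since $G=O(\log(2m)/\varepsilon)$ and $\lambda\le(2m)^{O(1/(q\varepsilon))}$.

So, with probability at least $3/4$, all estimates are accurate and
$$\Phi_v(z^v)\ge\sup_{K^{L_k}}\Phi_v-\Gamma_k/2\tag{2}$$
holds at every call and every level. We assume this from now on.

**The lists stay short.** Fix $v$, and write $\ell^k$ for its list after call $k$. The empty prefix is allowed, so $F_v^k(\ell^k)\ge F_v^k(\ell^{k-1})$. Since $|\ell^k|\ge|\ell^{k-1}|$, this gives
$$F_v(\ell^k)\ge F_v(\ell^{k-1})\ge\dots\ge F_v(\ell^0)=0.$$
By Lemma 2(b), $|\ell^k|<\bar n$.

**The invariant.** We show by induction that every list $u$ of points of $K$ with $|\ell^k|+|u|\le\bar n$ satisfies
$$F_v^k(\ell^k,u)\le F_v^k(\ell^k)+\Gamma_k.\tag{3}$$
For $k=0$, this is Lemma 2(b).

Assume (3) for $k-1$. Every admissible extension $u$ of $\ell^{k-1}$ then satisfies
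$$F_v^k(\ell^{k-1},u)\le F_v^k(\ell^{k-1})+\Gamma_{k-1}-\eta|u|/q.$$
So extensions longer than $L_k$ are no better than the empty one. Hence $S=\sup_{K^{L_k}}\Phi_v$ bounds $F_v^k(\ell^{k-1},u)$ for *all* admissible $u$.

Write $\ell^k=(\ell^{k-1},\hat z^v_1,\dots,\hat z^v_a)$. Replacing these estimates by the true rows changes the potential by at most $\bar nG\beta=\eta/4$. Using this twice, together with (2),
$$F_v^k(\ell^k,u)\le S+\frac\eta4\le\Phi_v(z^v)+\frac{\Gamma_k}2+\frac\eta4\le\Phi_v(\hat z^v)+\frac{\Gamma_k+\eta}2.$$
Since $\Phi_v(\hat z^v)=F_v^k(\ell^k)$ and $\eta\le\Gamma_k$, this proves (3).

**The output.** Let $x\in K$ be feasible, and choose $v$ with $x_0\le v\le x_0+\eta$. Let $n=|\ell^q|$, and let $\bar\ell$ be the harmonic mixture of $\ell^q$. Apply (3) with $k=q$ and $u=(x)$. Lemma 2(c) gives
$$h_n\Bigl(\max_j(\bar\ell-\tau_v)_j-\eta\Bigr)-\eta\le\eta.$$
Hence $\bar\ell\le\tau_v+3\eta$.

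Step 3 of the algorithm is therefore feasible, and its solution has estimated coordinate $0$ at most $x_0+4\eta$. Letting $x_0\to x_0^*$, the true error is at most $4\eta+\beta\le\varepsilon$. ∎

### A.6 Proof of Theorem 3

Let $e=\lceil\log_b(8q/\delta)\rceil$, and suppose that $qe\le D$. We construct a random CMDP and a solver on which the reduction succeeds with probability at most $1/2$.

Let $N=b^D$, and let $R$ bound the number of rollouts. Choose an integer $A\ge8N$ so large that
$$\frac{2RN}{A}+\frac8{A-N}\le\frac14.\tag{4}$$

**The signature.** Form $D(b-1)$ blocks of $2D$ constraints each. The blocks are indexed by pairs $(p,c)$ with $0\le p<D$ and $1\le c<b$. Any remaining constraints have zero cost. All thresholds equal $1/(2D)$.

A *pattern* is a $0/1$ cost vector with exactly one $1$ in each block. The states are $s_0$, the patterns and a sink. At $s_0$ there are $A$ actions, each with zero reward and cost. At a pattern $x$, *accept* yields reward $1$ and cost $x$, while *decline* yields nothing. Both lead to the sink.

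We take all discount factors equal to $1$; any others can be absorbed by rescaling. Only the transitions out of $s_0$ will vary. Declining is free, so the exact backup critics and a policy of zero cost are the same in all instances.

**The counter.** We group indices as in the logarithmic method of [22]. For $1\le i<N$, let $p$ be the position of the lowest nonzero base-$b$ digit of $i$, and let $c$ be that digit. Assign to $i$ the block $(p,c)$ and the group
$$G_i=\{i-cb^p+1,\dots,i\}.$$
Three properties hold.

- **(P1)** Indices with the same block have disjoint groups. Indeed, they differ by a multiple of $b^{p+1}>cb^p$.
- **(P2)** For $I<N$, the set $\{1,\dots,I\}$ is a union of at most $D$ groups $G_i$ with $i\le I$. To see this, repeatedly delete the lowest nonzero digit of $I$.
- **(P3)** If $u$ is a multiple of $b^f$ and $u<i<u+b^f$, then all elements of $G_i$ exceed $u$. Indeed, deleting the lowest nonzero digit of $i$ leaves a number at least $u$.

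**A martingale of environments.** Choose distinct actions $a_1,\dots,a_N$ uniformly at random. Independently, choose $J_1,\dots,J_N$ uniformly and independently in $\{1,\dots,2D\}$.

Define a random kernel $P$ as follows. Action $a_l$ leads to a random pattern. For each $i$ with $l\in G_i$, this pattern has its $1$ at position $J_i$ in the block of $i$. Its other blocks are independent and uniform. This is well defined by (P1). All other actions lead to the sink.

Let
$$\mathcal F_u=\sigma(a_1,\dots,a_u,J_1,\dots,J_u),\qquad \mathcal F_u^+=\sigma(\mathcal F_u,a_{u+1}).$$
Let $\mathcal M_u$ and $\mathcal M_u^+$ have kernels $\mathbb E[P\mid\mathcal F_u]$ and $\mathbb E[P\mid\mathcal F_u^+]$. The kernels of $\mathcal M_0,\mathcal M_0^+,\mathcal M_1,\dots,\mathcal M_N$ form a martingale.

The reduction will face $\mathcal M_I^+$, where $I$ is uniform in $\{0,\dots,N-1\}$ and independent of everything else. In this CMDP:

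- action $a_l$ with $l\le I$ leads to a pattern that is fixed on the blocks of those $i\le I$ with $l\in G_i$, and uniform on the others;
- action $a_{I+1}$ leads to a uniform pattern;
- every other action avoids the sink with probability at most $N/A$.

**A good policy must find $a_{I+1}$.** Playing $a_{I+1}$ and accepting is feasible and earns $1$. So the optimal value is always $1$.

Consider a policy of error at most $\varepsilon$. Let $w$ be the probability that it plays one of $a_1,\dots,a_I$ and accepts. By (P2), there is a set of at most $D$ constraints such that every pattern produced by these actions has a $1$ in at least one of them. Summing over these constraints gives
$$w\le D\Bigl(\frac1{2D}+\varepsilon\Bigr)\le\frac58.$$
The policy's reward is at least $1-\varepsilon\ge7/8$. Actions outside $a_1,\dots,a_{I+1}$ contribute at most $N/A\le1/8$ to it. So the policy plays $a_{I+1}$ with probability at least $1/8$.

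**An ideal experiment.** For $0\le k\le q$, let $u_k$ be $I$ rounded down to a multiple of $b^{D-ke}$. In particular $u_0=0$. Run the reduction with the following simulated answers.

- Its $k$th call, on an augmentation $W_k$, is answered by a $b^{-e}$-optimal policy $\bar\pi_k$ of $W_k[\mathcal M_{u_k}]$. This policy is chosen as a function of $W_k$ and $\mathcal M_{u_k}$ only.
- In rollouts made after exactly $k$ calls, the actions $a_1,\dots,a_{u_k}$ behave as in $\mathcal M_{u_k}$. All other actions lead to the sink.

Let $\omega$ collect the coins of the reduction and of the simulated rollouts. Everything the reduction sees before call $k+1$ is a function of $\omega$, $u_k$ and the variables generating $\mathcal F_{u_k}$. The same is true of its output, with $k=q$.

Given these variables and $I$, the action $a_{I+1}$ is uniform over at least $A-N$ actions. By Markov's inequality, the output puts mass at least $1/8$ on it with probability at most $8/(A-N)$.

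**The simulated solver is usually valid.** Condition on $\omega$, $u_{k-1}$ and $\mathcal F_{u_{k-1}}$. This fixes $W_k$. Let $V(\bar\pi,\mathcal M)$ be the value of $\bar\pi$ in $W_k[\mathcal M]$, and let $U(\mathcal M)=\sup_{\bar\pi}V(\bar\pi,\mathcal M)$.

An episode uses the unknown kernel exactly once, when it leaves $s_0$. So $V(\bar\pi,\cdot)$ is affine in the kernel, and $U$ is convex with values in $[0,1]$.

Put $n_k=b^{D-ke}$. For a fixed $I$, we have $\mathcal F_{u_k}\subseteq\mathcal F_I^+\subseteq\mathcal F_{u_k+n_k}$. The martingale property gives
$$\mathbb E\,V(\bar\pi_k,\mathcal M_I^+)=\mathbb E\,V(\bar\pi_k,\mathcal M_{u_k})\ge\mathbb E\,U(\mathcal M_{u_k})-b^{-e}.$$
Jensen's inequality gives
$$\mathbb E\,U(\mathcal M_I^+)\le\mathbb E\,U(\mathcal M_{u_k+n_k}).$$
Hence the expected regret of $\bar\pi_k$ in the true environment $\mathcal M_I^+$ is at most
$$\mathbb E\,U(\mathcal M_{u_k+n_k})-\mathbb E\,U(\mathcal M_{u_k})+b^{-e}.$$

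Now average over $I$. Given $u_{k-1}$, the index $u_k$ is uniform on the $b^e$ values $u_{k-1}+jn_k$ with $0\le j<b^e$. The differences telescope to at most $1$, so the expected regret is at most $2b^{-e}$.

By Markov's inequality and a union bound, the probability that some $\bar\pi_k$ is not $\delta$-optimal in $W_k[\mathcal M_I^+]$ is at most $2qb^{-e}/\delta\le1/4$.

**The simulated rollouts are usually correct.** By (P3), the actions $a_1,\dots,a_{u_k}$ behave identically in $\mathcal M_{u_k}$ and $\mathcal M_I^+$. A simulated rollout can therefore be coupled with a true one, except in two cases.

- It plays one of $a_{u_k+1},\dots,a_N$. Given what the reduction has seen in the ideal experiment, this has probability at most $N/A$.
- It plays an action outside $a_1,\dots,a_N$, and the true rollout avoids the sink. This also has probability at most $N/A$.

The total probability of a discrepancy is at most $2RN/A$.

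**The real experiment.** Run the reduction on $\mathcal M_I^+$. Let the solver return $\bar\pi_k$ whenever it is $\delta$-optimal, and any $\delta$-optimal policy otherwise. This is a valid solver.

The real and ideal experiments agree unless one of the two failures above occurs. By (4), the reduction succeeds with probability at most
$$\frac14+\frac{2RN}A+\frac8{A-N}\le\frac12.$$
Some fixed realization of the environment and the solver therefore contradicts Definition 3. ∎

### A.7 Proof of Theorem 4

**Upper bound.** Let $C$ be the constant of Theorem 2, and take
$$q=\left\lceil\frac{4C\log m}{\varepsilon\log(1/\delta)}\right\rceil.$$
Then $(2m)^{C/(q\varepsilon)}\le\delta^{-1/2}$. Moreover $q=O(1/\varepsilon)$. So, for small $\varepsilon_0$,
$$\frac{Cq^2\log(2m)}{\varepsilon^3}=O(m^{5/3}\log m)\le m^2\le\delta^{-1/2}.$$
Theorem 2 therefore applies.

**Lower bound.** If $q\ge1/\varepsilon$, there is nothing to prove. Otherwise $8q\le1/\delta$. Take $D=\lfloor1/(8\varepsilon)\rfloor\ge1/(16\varepsilon)$ and $b=\lceil m^{1/3}\rceil$. These satisfy the hypotheses of Theorem 3, because $\varepsilon^{-2}\le m^{2/3}$. We have
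$$\lceil\log_b(8q/\delta)\rceil\le\frac{7\log(1/\delta)}{\log m},$$
and so
$$q>\frac{\log m}{112\,\varepsilon\log(1/\delta)}.$$

**One call.** With $q=1$ and the same $D$ and $b$, Theorem 3 gives $\delta<8b^{-D}=m^{-\Omega(1/\varepsilon)}$. Conversely, Theorem 1 gives a one-call reduction without rollouts for $\delta=(2m)^{-C/\varepsilon}$: output $T(\bar\pi)$, where $\bar\pi$ is the solver's answer. ∎
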